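# A SHORT PROOF OF MASSART'S CONCENTRATION INEQUALITIES FOR BOUNDED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Massart's form of Talagrand's inequality for the supremum of countably many sums of independent, uniformly bounded random variables. It covers both tails, does not require centered or identically distributed summands, and improves all the constants. We compare the log-Laplace transform of a maximum with the expectation of a perturbed maximum. For one summand the comparison comes from a quadratic inequality, and Jensen's inequality carries it to sums. No entropy, differential inequality, isoperimetric result or contraction principle is used.

*AMS subject classifications.* Primary 60E15; secondary 60F10.

*Key words and phrases.* Concentration inequalities, empirical processes, Bennett's inequality, tensorization.

## 1. Introduction.

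Let $S$ be a sum of independent centered random variables with values in $[-1,1]$, and let $\phi(\lambda)=e^\lambda-\lambda-1$. Bennett's inequality [1] rests on the estimate

$$\log \mathbb E e^{\lambda S}\le \phi(|\lambda|)\operatorname{Var}(S),\qquad \lambda\in\mathbb R. \tag{1}$$

One proves it by checking it for one summand and observing that it is stable under independent sums. Our purpose is to show that the same two steps suffice for a supremum of such sums, once the inequality is suitably formulated.

### 1.1. *The inequalities of Talagrand and Massart.*

Let $T$ be a nonempty finite or countable set, let $b>0$, and let $X_i=(X_{i,t})_{t\in T}$, $1\le i\le n$, be independent random elements of $[-b,b]^T$. An empirical process corresponds to $X_{i,f}=f(\xi_i)$, where the $\xi_i$ are independent and $f$ ranges over a class of functions. Put

$$V=\mathbb E\sup_{t}\sum_{i=1}^n X_{i,t}^2,\qquad \sigma^2=\sup_t\sum_{i=1}^n\operatorname{Var}(X_{i,t}).$$

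Talagrand [15] discovered that the supremum of an empirical process satisfies Bennett and Bernstein bounds around its mean, with variance factor $V$ and unspecified universal constants. Massart made these constants explicit. He also obtained the following statement in terms of $\sigma^2$, which is the form needed in statistics.

**THEOREM 1** (Massart [10], Theorems 3 and 4). *In the setting above, let $Z$ be one of the variables*

$$\sup_{t}\Big|\sum_{i=1}^n X_{i,t}\Big|,\qquad \sup_{t}\Big|\sum_{i=1}^n (X_{i,t}-\mathbb E X_{i,t})\Big|.$$

*For all $\varepsilon>0$ and $x>0$,*

$$\mathbb P\big[Z\ge(1+\varepsilon)\mathbb EZ+\sigma\sqrt{2\kappa x}+\kappa(\varepsilon)bx\big]\le e^{-x}, \tag{2}$$

$$\mathbb P\big[Z\le(1-\varepsilon)\mathbb EZ-\sigma\sqrt{2\kappa' x}-\kappa'(\varepsilon)bx\big]\le e^{-x}, \tag{3}$$

*with $\kappa=4$, $\kappa(\varepsilon)=2.5+32/\varepsilon$, $\kappa'=5.4$ and $\kappa'(\varepsilon)=2.5+43.2/\varepsilon$.*

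### 1.2. *Earlier proofs.*

Massart uses the entropy method of Ledoux [7], of which [3] and [8] give later accounts. Tensorization of entropy produces a differential inequality for the Laplace transform. The argument is run once for the sums of squares and again for $Z$, and the two are linked by a decoupling lemma. Symmetrization and the contraction principle are then needed to bring in $\sigma^2$.

The value $\kappa=1$, conjectured in [10], was reached by refining this method. For centered, identically distributed summands bounded by 1, Rio [13] obtained the variance factor $v=\sigma^2+2\mathbb EZ$. Bousquet [4] proved the exact analogue of (1) with this factor for $\lambda>0$, and Klein [5] treated the left tail. Klein and Rio [6] removed the assumption of identical distribution. For $\lambda>0$ they bound the log-Laplace transforms of $Z-\mathbb EZ$ and $\mathbb EZ-Z$ by

$$\frac{v\lambda}{2}\Big(\exp\frac{e^{2\lambda}-1}{2}-1\Big)\qquad\text{and}\qquad \frac v9\,\phi(3\lambda), \tag{4}$$

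respectively. Each tail has its own differential inequality, and the left one takes several pages of estimates.

There are other routes. Panchenko [12] has a short proof of Talagrand's inequality, with a prefactor larger than 1. It takes as inputs the convex distance inequality and a concentration theorem for self-bounding functions. Marchina [9] uses martingale comparison inequalities for identically distributed variables. Closest in spirit to our argument is the work of Samson [14], who derives deviation bounds for suprema from infimum-convolution inequalities for general functions, following Maurey [11]. We borrow from that approach the idea of tensorizing an exponential inequality directly. We apply it only to maxima, and no infimum convolution has to be analyzed.

### 1.3. *Statement of the results.*

We prove Theorem 1 in the following stronger form.

**THEOREM 2.** *Under the assumptions of Theorem 1, inequalities (2) and (3) hold with*

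$$\kappa=\kappa'=1,\qquad \kappa(\varepsilon)=\kappa'(\varepsilon)=\frac23+\frac4\varepsilon .$$

Only finite $T$ needs to be considered. Indeed, along finite sets increasing to $T$, the suprema converge boundedly to $Z$ and the variance parameters are at most $\sigma^2$. Fatou's lemma then gives (2) and (3) with strict inequalities inside the probabilities. Applying these at $x'<x$ and letting $x'\uparrow x$ gives the stated form.

From now on all vectors lie in $\mathbb R^N$, and $\max u$ denotes the largest coordinate of $u$. Theorem 2 will follow in a few lines from this extension of (1).

**THEOREM 3.** *Let $X_1,\dots,X_n$ be independent centered random vectors in $[-1,1]^N$, with sum $S$. Let $a\in\mathbb R^N$ and $Z=\max(a+S)$. For every real $\lambda$,*

$$\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le \phi(|\lambda|)\big(\sigma^2+2\,\mathbb E\max S\big). \tag{5}$$

For $a=0$, $\lambda>0$ and identically distributed vectors, this is Bousquet's inequality. For $a=0$ it also improves both bounds in (4). We are not aware of an earlier proof of (5) for negative $\lambda$ or for summands with different distributions.

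Section 2 contains the tensorization step, Section 3 the inequality for one summand, and Section 4 the deduction of Theorem 2. Sections 2.2 and 3.2 are not needed for Theorems 2 and 3. They show that the method also gives the bound of [10] for nonnegative variables and its explicit versions of Talagrand's inequalities with the factor $V$.

## 2. Shifted maxima and tensorization.

We start with two classical facts on real random variables. For $\lambda\ne0$, we write throughout

$$\delta=\phi(|\lambda|)/\lambda .$$

Thus $\delta$ has the sign of $\lambda$, and $\lambda\delta=\phi(|\lambda|)>0$. The exponential series gives $e^{\lambda y}\le1+\lambda y+\lambda\delta y^2$ for $|y|\le1$. Since $\log u\le u-1$, it follows that

$$\log\mathbb Ee^{\lambda W}\le\lambda\,\mathbb E[W+\delta W^2]\qquad\text{whenever } |W|\le1. \tag{6}$$

The second fact is the Chernoff computation. Let $h(u)=(1+u)\log(1+u)-u$.

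**PROPOSITION 4.** *Suppose that $v>0$ and $\log\mathbb Ee^{\lambda U}\le v\phi(\lambda)$ for all $\lambda>0$. Then, for $x>0$,*

$$\mathbb P[U\ge x]\le e^{-vh(x/v)}\qquad\text{and}\qquad \mathbb P\big[U\ge\sqrt{2vx}+x/3\big]\le e^{-x}.$$

PROOF. Markov's inequality gives $\mathbb P[U\ge z]\le e^{v\phi(\lambda)-\lambda z}$. For the first bound take $\lambda=\log(1+x/v)$. For the second take $1/\lambda=1/3+\sqrt{v/(2x)}$. From $k!\ge2\cdot3^{k-2}$ we get $\phi(\lambda)\le\lambda^2/(2(1-\lambda/3))$, and so $(x+v\phi(\lambda))/\lambda\le\sqrt{2vx}+x/3$. □

### 2.1. *An inequality which is stable under sums.*

**DEFINITION 5.** Fix $\lambda\neq0$. A pair $(X,Q)$ of bounded random vectors in $\mathbb R^N$ is *admissible* if

$$\log\mathbb E e^{\lambda\max(a+X)}\le\lambda\,\mathbb E\max(a+X+\delta Q)\qquad\text{for every } a\in\mathbb R^N. \tag{7}$$

The vector $Q$, which may depend on $X$, plays the part of the variance. We keep it inside the maximum so that variances are summed over $i$ before they are maximized over $t$. The arbitrary shift $a$ will absorb the other summands. Adding a constant to all coordinates of $a$ changes both sides of (7) equally, so it suffices to check (7) when $\max a=0$.

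The next proof adapts the usual tensorization argument for infimum-convolution inequalities (see [11], [2] and [14]).

**LEMMA 6.** *If $(X_1,Q_1),\dots,(X_n,Q_n)$ are independent admissible pairs, then $(\sum_iX_i,\sum_iQ_i)$ is admissible. Consequently, for every $a\in\mathbb R^N$, the variable $Z=\max(a+\sum_iX_i)$ satisfies*

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\phi(|\lambda|)\,\mathbb E\max\sum_{i=1}^nQ_i. \tag{8}$$

PROOF. By induction, it suffices to prove the first assertion for $n=2$. Write $F(u)=\lambda\max(a+u)$ and $Y_i=X_i+\delta Q_i$, and let $\mathbb E_i$ denote integration over the $i$th pair. Then

$$\log\mathbb E_1\mathbb E_2e^{F(X_1+X_2)}\le\log\mathbb E_1e^{\mathbb E_2F(X_1+Y_2)}\le\mathbb E_2\log\mathbb E_1e^{F(X_1+Y_2)}\le\mathbb E_2\mathbb E_1F(Y_1+Y_2).$$

The first and last steps are (7), with the shifts $a+X_1$ and $a+Y_2$. The middle step is Jensen's inequality: if $G=F(X_1+Y_2)$ and $L=\log\mathbb E_1e^G$, then $\mathbb E_1e^{\mathbb E_2(G-L)}\le\mathbb E_2\mathbb E_1e^{G-L}=1$.

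To obtain (8), combine (7) for the sum with

$$\lambda\max(u+\delta q)\le\lambda\max u+\lambda\delta\max q .$$

For $\lambda>0$ this is subadditivity of the maximum. For $\lambda<0$ it is subadditivity in the form $\max u\le\max(u+\delta q)+|\delta|\max q$. □

### 2.2. *A first illustration.*

Let $\lambda>0$ and let $X$ take values in $[0,1]^N$. If $\max a=0$, then $W=\max(a+X)$ lies in $[0,1]$, and

$$W+\delta W^2\le(1+\delta)W\le\max(a+X+\delta X).$$

By (6), the pair $(X,X)$ is admissible. Hence, for independent vectors $X_i$ in $[0,1]^N$ and $Z=\max\sum_iX_i$, Lemma 6 gives $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\phi(\lambda)\,\mathbb EZ$. This is Theorem 10 of [10].

## 3. Bennett inequalities for maxima.

### 3.1. *Centered variables.*

It remains to find a suitable $Q$ for a single centered vector.

**LEMMA 7.** *Let $X$ be a centered random vector in $[-1,1]^N$. Put $s_t=\mathbb EX_t^2$ and $Q_t=s_t+2X_t$. If $\delta\ge-1/2$, then $(X,Q)$ is admissible.*

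PROOF. Let $\max a=0$ and $W=\max(a+X)$. We have $X_r\le W\le1$ for an index $r$ with $a_r=0$, so $|W|\le1$ and $\mathbb EW\ge0$. For every $t$,

$$(1-W)(W-a_t-X_t)\ge0 .$$

Take expectations and use $\mathbb EX_t=0$ and $a_t\,\mathbb EW\le0$. This gives

$$\mathbb EW^2\le\mathbb EW-a_t+\mathbb E[WX_t]\le\mathbb EW-a_t+\tfrac12(\mathbb EW^2+s_t),$$

that is,

$$\mathbb EW^2\le s_t+2(\mathbb EW-a_t)\qquad\text{for every } t. \tag{9}$$

These are inequalities between numbers, so we may substitute any random index $\tau$ for $t$ and average. With $D=W-a_\tau-X_\tau\ge0$, the result is $\mathbb EW^2\le\mathbb E[Q_\tau+2D]$. Since $\lambda\delta>0$, inequality (6) yields

$$\log\mathbb Ee^{\lambda W}\le\lambda\,\mathbb E[a_\tau+X_\tau+\delta Q_\tau]+\lambda(1+2\delta)\,\mathbb ED. \tag{10}$$

If $\lambda>0$, let $\tau$ be the first index maximizing $a_t+X_t$, so that $D=0$. If $\lambda<0$, let $\tau$ be the first index maximizing $a_t+X_t+\delta Q_t$, and note that the last term of (10) is nonpositive. In both cases (10) implies (7). □

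PROOF OF THEOREM 3. We may assume $\lambda\ne0$. Put $M=\mathbb E\max S\ge0$. If $\delta\ge-1/2$, apply Lemmas 7 and 6 with $Q_{i,t}=\mathbb EX_{i,t}^2+2X_{i,t}$. Since $\mathbb E\max\sum_iQ_i\le\sigma^2+2M$, we get (5).

If $\delta<-1/2$, then $\lambda<0$ and $|\lambda|<2\phi(|\lambda|)$, and one coordinate is enough. Choose $r$ with $a_r=\max a$. Then $Z\ge a_r+S_r$ and $\mathbb EZ\le a_r+M$. Applying (6) to each summand of $S_r$, we obtain

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\log\mathbb Ee^{\lambda S_r}+|\lambda|M\le\phi(|\lambda|)(\sigma^2+2M).\qquad\square$$

REMARK 1. (i) When $a_t=0$, inequality (9) is a second moment estimate of the kind that lies behind the factor $\sigma^2+2\mathbb EZ$ in [13], [4] and [3]. Having it for every $t$, at the price $-2a_t$, lets us choose $\tau$ freely. This freedom handles both the left tail and unequal distributions.

(ii) The use of one coordinate for large negative $\lambda$ comes from [5] and [6]. Klein and Rio also place a compensating term inside the maximum, in their entropy argument for the left tail.

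### 3.2. *Talagrand's variance factor.*

A second choice of $Q$ gives bounds in terms of sums of squares, with no centering assumption. Write $y_+=\max(y,0)$.

**LEMMA 8.** *Let $X$ be a random vector in $[-1/2,1/2]^N$, let $X'$ be an independent copy, and put $Q_t=\mathbb E[(X_t-X_t')_+^2\mid X]$. Then $(X,Q)$ is admissible for every $\lambda\neq0$.*

PROOF. Let $W=\max(a+X)$ and $W'=\max(a+X')$. For real $y$ define $g(y)=y+\delta\,\mathbb E(y-W')_+^2$. Since $W'\ge a_t+X'_t$ and $\lambda\delta>0$,

$$\lambda g(a_t+X_t)\le\lambda(a_t+X_t+\delta Q_t)\qquad\text{for every }t. \tag{11}$$

For $\ell\in(-\infty,\infty]$, put $U=\min(W,\ell)$ and $U'=\min(W',\ell)$. Then

$$\operatorname{Var}(U)=\mathbb E(U-U')_+^2=\mathbb E(U-W')_+^2 .$$

The variable $U$ ranges in an interval of length 1, so (6) applies to $U-\mathbb EU$ and gives

$$\log\mathbb Ee^{\lambda U}\le\lambda\,\mathbb Eg(U). \tag{12}$$

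If $\lambda>0$, take $\ell=\infty$ and use (11) at an index where $a_t+X_t=W$. This proves (7).

If $\lambda<0$, the function $g$ is concave and tends to $-\infty$ at both ends of the line. Let $\ell$ be a point where it is largest. Then $g(U)\ge g(y)$ for all $y\le W$, and in particular for each $y=a_t+X_t$. By (11), $\lambda g(U)\le\lambda\max(a+X+\delta Q)$. Since $e^{\lambda W}\le e^{\lambda U}$, inequality (7) again follows from (12). □

**THEOREM 9.** *Let $X_1,\dots,X_n$ be independent random vectors in $[-b,b]^N$, and let $(X_i')$ be an independent copy of this sequence. Let $Z$ be $\max_t\sum_iX_{i,t}$ or $\max_t|\sum_iX_{i,t}|$, and let $w>0$ satisfy*

$$w\ge\mathbb E\max_t\sum_{i=1}^n(X_{i,t}-X'_{i,t})^2 .$$

*For $x>0$ and either choice of sign,*

$$\mathbb P[\pm(Z-\mathbb EZ)\ge x]\le\exp\Big[-\frac{w}{4b^2}\,h\Big(\frac{2bx}{w}\Big)\Big]\le\exp\Big[-\frac{x^2}{2(w+2bx/3)}\Big], \tag{13}$$

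$$\mathbb P\big[\pm(Z-\mathbb EZ)\ge\sqrt{2wx}+2bx/3\big]\le e^{-x}. \tag{14}$$

*If $V>0$, one may take $w=4V$, and moreover*

$$\mathbb P[\pm(Z-\mathbb EZ)\ge x]\le\exp\Big[-\frac{x}{4b}\log\Big(1+\frac{bx}{2V}\Big)\Big]. \tag{15}$$

PROOF. Rescale so that $b=1/2$. Replacing $X_i$ by $(X_i,-X_i)$ reduces the second form of $Z$ to the first. With $Q_i$ as in Lemma 8, Jensen's inequality gives $\mathbb E\max\sum_iQ_i\le w$. Lemma 6 and Proposition 4 now give (14) and the first bound in (13). The remaining assertions follow from $(y-y')^2\le2y^2+2y'^2$ and the standard estimates $2h(u)\ge u^2/(1+u/3)$ and $2h(u)\ge u\log(1+u)$ for $u\ge0$. □

REMARK 2. (i) Theorem 9 implies Theorem 12 and Corollary 13 of [10]. There the deviation in (14) is $2\sqrt{wx}+2.5bx$ on the right, and the denominator in the last bound of (13) is $4w+5bx$. Both are larger on the left. The analogue of (15) has a prefactor 2, with constants below $1/12$ in place of $1/4$ and $1/2$.

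(ii) Improvements of Massart's bounds with variance factors of this type were obtained in [12] and [14], and we claim no priority for the constants of Theorem 9. We do not address question (Q) of [10], which asks for the one-dimensional constants with the factor $V$ itself.

## 4. The inequality in Massart's form.

PROOF OF THEOREM 2. As explained in Section 1.3, we may take $T$ finite. We may also assume $\sigma>0$, since otherwise $Z$ is constant. Rescale so that $b=1/2$, and replace each $X_i$ by $(X_i,-X_i)$, which changes neither $Z$ nor $\sigma$. Then

$$Z=\max(a+S),\qquad S=\sum_{i=1}^n(X_i-\mathbb EX_i),$$

where $a=\sum_i\mathbb EX_i$ for the first form of $Z$ and $a=0$ for the second. The summands of $S$ are centered, with coordinates in $[-1,1]$.

The coordinates of $a$ come in opposite pairs and $S$ is centered, so $\max(-a)=\max a\le\mathbb EZ$. Therefore

$$\mathbb E\max S\le\mathbb EZ+\max(-a)\le2\,\mathbb EZ .$$

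By Theorem 3, Proposition 4 applies to both $Z-\mathbb EZ$ and $\mathbb EZ-Z$ with $v=\sigma^2+4\,\mathbb EZ$. Finally,

$$\sqrt{2vx}+\frac x3\le\sigma\sqrt{2x}+\sqrt{8x\,\mathbb EZ}+\frac x3\le\varepsilon\,\mathbb EZ+\sigma\sqrt{2x}+\Big(\frac13+\frac2\varepsilon\Big)x .$$

Since $b=1/2$, the last term equals $(2/3+4/\varepsilon)bx$. This proves (2) and (3) with the constants of Theorem 2, and hence also Theorem 1. □

## REFERENCES

[1] BENNETT, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** 33–45.

[2] BOBKOV, S. G. and GÖTZE, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163** 1–28.

[3] BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford Univ. Press.

[4] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

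[5] KLEIN, T. (2002). Une inégalité de concentration à gauche pour les processus empiriques. *C. R. Math. Acad. Sci. Paris* **334** 501–504.

[6] KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

[7] LEDOUX, M. (1996). On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.* **1** 63–87.

[8] LEDOUX, M. (2019). Four Talagrand inequalities under the same umbrella. arXiv:1909.00363.

[9] MARCHINA, A. (2021). Concentration inequalities for suprema of unbounded empirical processes. *Ann. H. Lebesgue* **4** 831–861.

[10] MASSART, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

[11] MAUREY, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1** 188–197.

[12] PANCHENKO, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* **31** 2068–2081.

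[13] RIO, E. (2002). Une inégalité de Bennett pour les maxima de processus empiriques. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 1053–1057.

[14] SAMSON, P.-M. (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.* **43** 321–338.

[15] TALAGRAND, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.
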